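\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{Tropical optimization problems over the complex and real fields: sharp bounds under cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathsf{E}}

\begin{document}

\maketitle

\begin{abstract}
We ask what the solution of a tropical optimization problem guarantees when the tropical product is replaced by the ordinary product of a complex or real matrix and a vector, in which terms can cancel. Let $\lambda$ be the max-times spectral radius of the matrix of moduli of a matrix $\bm{A}$ of order $n\geq2$. We prove that some non-zero complex vector satisfies $|\bm{A}\bm{x}|\geq\lambda|\bm{x}|$ in every coordinate. For real matrices and vectors, we prove the same with $\lambda$ divided by $\gamma_{n}=2(n-1)^{1-1/n}/n<2$. Both results are best possible for every $n$, and so give the exact form of Rump's cycle inequality, previously known with the factor $3+2\sqrt{2}$. We then take any matrix without zero rows, reducible or not, and any positive vector. We show that their tropical row ratios are reproduced by an ordinary vector without zero entries, within any lower factor below $1$ (complex case) or $1/\gamma_{n}$ (real case) and, simultaneously, any upper factor above $\sqrt{n}$. For real matrices of order less than $15$, the quotient of the two factors must also exceed $3+2\sqrt{2}$. The proofs establish existence only. Small numerical examples illustrate the results.
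\end{abstract}

\section{Introduction}

Tropical algebra replaces a sum by its largest term. This turns many non-linear problems into problems that can be solved explicitly (see, e.g., \cite{Butkovic2010}). For sums of $n$ non-negative numbers, the replacement is accurate within a factor of $n$. For real or complex numbers, it gives no lower bound at all, because large terms can cancel. It is therefore not evident what a tropical optimum says about an ordinary matrix.

Krivulin \cite{Krivulin2018} gave complete solutions, for reducible as well as irreducible matrices $\bm{B}$, of the tropical problems
\begin{equation*}
\text{minimize}\quad(\bm{B}\otimes\bm{u})^{-}\otimes\bm{u},
\qquad
\text{minimize}\quad\bm{u}^{-}\otimes\bm{B}\otimes\bm{u}\oplus(\bm{B}\otimes\bm{u})^{-}\otimes\bm{u}.
\end{equation*}
The first, called the component problem, makes all ratios $(\bm{B}\otimes\bm{u})_{i}/u_{i}$ as large as possible. The second, called the composite problem, controls the ratios from both sides. He proposed to study such problems in other algebraic settings.

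We study them over the complex and real fields, where the ratios are $|(\bm{A}\bm{x})_{i}|/|x_{i}|$. Let $\lambda(\bm{A})$ be the tropical spectral radius of the matrix of moduli $|\bm{A}|$ of order $n\geq2$. Let $\rho_{\K}(\bm{A})$ be the largest $t$ such that $|\bm{A}\bm{x}|\geq t|\bm{x}|$ for a non-zero vector over the field $\K$. Our two main results, for complex and real matrices respectively, are the sharp inequalities
\begin{equation}
\rho_{\CC}(\bm{A})\geq\lambda(\bm{A}),
\qquad
\rho_{\R}(\bm{A})\geq\frac{\lambda(\bm{A})}{\gamma_{n}},
\qquad
\gamma_{n}=\frac{2}{n}(n-1)^{1-1/n}.
\label{I-main}
\end{equation}
Thus no choice of phases in a complex matrix can push the optimum below the tropical one. Over the reals there can be a loss, and its worst value is determined in every dimension. From \eqref{I-main} we derive bounds for both of Krivulin's problems with any matrix that has no zero rows.

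The closest earlier work is that of Rump, who introduced $\rho_{\R}$ and $\rho_{\CC}$ as the sign-real and sign-complex spectral radii \cite{Rump1997,Rump2003}. He proved $\rho_{\K}\geq\lambda/(3+2\sqrt{2})$ for both fields, and used the real case to show that an ill-conditioned matrix is componentwise close to a singular one \cite{Rump1999}. He also showed by example that a loss does occur over the reals \cite{Rump1998}. The same factor $3+2\sqrt{2}$ appears in the study of extremal constants by B\"unger and Seeger \cite{Bunger2024}, and in recent work on linear complementarity \cite{Ma2026}. Zhang \cite{Zhang2026} removed it from a related inequality by proving that the Perron root of $|\bm{A}|$ is at most $n\rho_{\K}(\bm{A})$. For $\lambda$, that result gives only the factor $n$.

The number $\rho_{\CC}$ is also the structured singular value of Doyle \cite{Doyle1982} for independent scalar blocks. For $n\leq3$, it equals the infimum of the spectral norm under diagonal similarity, which implies the first inequality in \eqref{I-main}. This equality fails from $n=4$ on \cite{Packard1993}, and we know of no earlier proof of the inequality in general.

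The two fields need different methods. In the complex case, we average a resolvent over a torus and prove an inequality that exchanges two of its columns. In the real case, we dominate $|\bm{A}|$ by a matrix of mixed volumes and apply the Alexandrov--Fenchel inequality.

Section~\ref{S-P} collects notation and preliminary facts, and Section~\ref{S-O} states the problems. Sections~\ref{S-C} and~\ref{S-R} prove the two inequalities in \eqref{I-main}. Section~\ref{S-T} treats two-sided bounds and reducible matrices. Section~\ref{S-F} lists questions that remain open.

\section{Preliminary definitions and results}
\label{S-P}

\subsection{Matrix and vector algebra}

We use the max-times semifield of non-negative reals, in which $\oplus$ is the maximum and multiplication is the usual one. The tropical matrix product is always written with $\otimes$, so that $(\bm{B}\otimes\bm{u})_{i}=\max_{j}b_{ij}u_{j}$. Juxtaposition denotes the ordinary product.

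The letter $\K$ stands for $\R$ or $\CC$. Moduli and inequalities for matrices and vectors are taken entry by entry. A vector is \emph{regular} if none of its entries is zero. For a positive vector $\bm{u}$, the row vector $\bm{u}^{-}$ has the entries $u_{i}^{-1}$. The submatrix of $\bm{A}$ with rows in $J$ and columns in $L$ is $\bm{A}[J,L]$, and $\bm{A}[J]=\bm{A}[J,J]$. The coordinate vectors are $\bm{e}_{1},\ldots,\bm{e}_{n}$.

A \emph{cycle} of length $m$ is a sequence of distinct indices $i_{1},\ldots,i_{m}$. Its \emph{weight} in $\bm{A}$ is $|a_{i_{1}i_{2}}a_{i_{2}i_{3}}\cdots a_{i_{m}i_{1}}|$, and its \emph{mean} is the $m$th root of the weight. The tropical spectral radius $\lambda(\bm{A})$ of $|\bm{A}|$ is the largest mean of a cycle.

\subsection{Reducible and irreducible matrices}

The digraph of $\bm{A}$ has an arc from $i$ to $j$ when $a_{ij}\ne0$. A strongly connected component $J$ is \emph{final} if no arc leaves it, and then $\bm{A}[J]$ is a \emph{final block}. From every index there is a path to a final component.

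We denote by $\lambda_{1}(\bm{A})$ the least value of $\lambda$ over the final blocks. This is the number $\lambda_{1}$ in the refined normal form of \cite{Krivulin2018}. It is positive if $\bm{A}$ has no zero rows, and equals $\lambda(\bm{A})$ if $\bm{A}$ is irreducible.

\subsection{Spectral radii over fields}

For $\bm{A}\in\K^{n\times n}$, put
\begin{equation*}
\rho_{\K}(\bm{A})=\max\{t\geq0:\ |\bm{A}\bm{x}|\geq t|\bm{x}|\ \text{for some non-zero}\ \bm{x}\in\K^{n}\}.
\end{equation*}
We write $\bm{Z}=\operatorname{diag}(z_{1},\ldots,z_{n})$. The polynomial $\det(\bm{I}-\bm{Z}\bm{A})=\det(\bm{I}-\bm{A}\bm{Z})$ is \emph{multi-affine}, that is, of degree at most one in each variable. The next characterization is known \cite{Rump1997,Rump2003}.

\begin{lemma}
\label{L-rho}
Let $t>0$. Then $\rho_{\K}(\bm{A})<t$ if and only if $\det(\bm{I}-\bm{Z}\bm{A})\ne0$ for all $z_{i}\in\K$ with $|z_{i}|\leq1/t$. For $\K=\R$, these determinants are then positive.
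\end{lemma}
\begin{proof}
The inequality $|\bm{A}\bm{x}|\geq t|\bm{x}|$ holds exactly when $\bm{x}=\bm{Z}\bm{A}\bm{x}$ for such a matrix $\bm{Z}$. Positivity follows because a cube is connected and the determinant is $1$ at the origin.
\end{proof}

By compactness, the condition $\rho_{\K}(\bm{A})<1$ survives small perturbations of $\bm{A}$. Replacing zero entries by small non-zero numbers decreases no cycle weight. Hence, to bound cycle weights under this condition, \emph{we may assume that $\bm{A}$ has no zero entries}.

\subsection{Mixed volumes of zonotopes}

For finite lists $F_{1},\ldots,F_{n}$ of vectors in $\R^{n}$, where $n\geq2$, define
\begin{equation*}
[F_{1},\ldots,F_{n}]=\sum_{\bm{v}_{1}\in F_{1}}\cdots\sum_{\bm{v}_{n}\in F_{n}}|\det(\bm{v}_{1},\ldots,\bm{v}_{n})|.
\end{equation*}
The bracket is symmetric. In each argument, it is additive under concatenation of lists, denoted by $+$, and homogeneous under multiplication by positive scalars. It is $n!$ times the mixed volume of the zonotopes $\sum_{\bm{v}\in F_{i}}[\bm{0},\bm{v}]$.

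Fix any $n-2$ arguments, and let $H(F,G)$ be the bracket as a function of the other two. The Alexandrov--Fenchel inequality \cite[Section~7.3]{Schneider2014} states that
\begin{equation}
H(F,G)^{2}\geq H(F,F)H(G,G).
\label{I-AF}
\end{equation}
We need the following classical consequence (compare \cite[Section~7.4]{Schneider2014}).

\begin{lemma}
\label{L-AF}
If $f=H(F,R)$ and $g=H(G,R)$ are positive for a list $R$, then
\begin{equation*}
\frac{g}{f}H(F,F)+\frac{f}{g}H(G,G)\leq2H(F,G).
\end{equation*}
\end{lemma}
\begin{proof}
After dividing $F$ by $f$ and $G$ by $g$, we may assume $f=g=1$. Put $c=H(R,R)+2\varepsilon$ with $\varepsilon>0$. For the lists $R+\varepsilon F$ and $R+\varepsilon G$, inequality \eqref{I-AF} reads
\begin{equation*}
(c+\varepsilon^{2}H(F,G))^{2}\geq(c+\varepsilon^{2}H(F,F))(c+\varepsilon^{2}H(G,G)).
\end{equation*}
Cancel $c^{2}$, divide by $c\varepsilon^{2}$, and let $\varepsilon\to0$, noting that $\varepsilon^{2}/c\leq\varepsilon/2$.
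\end{proof}

\section{Tropical and ordinary optimization problems}
\label{S-O}

The tropical optimal values are given by the following result \cite{Krivulin2018}.

\begin{theorem}
\label{T-K}
Let $\bm{B}$ be a non-negative square matrix without zero rows. Over positive vectors $\bm{u}$, the functions $\bm{u}^{-}\otimes\bm{B}\otimes\bm{u}$ and $(\bm{B}\otimes\bm{u})^{-}\otimes\bm{u}$ attain the minima $\lambda(\bm{B})$ and $\lambda_{1}(\bm{B})^{-1}$. Their tropical sum attains the minimum $\lambda(\bm{B})\oplus\lambda_{1}(\bm{B})^{-1}$.
\end{theorem}

Applied to $(\lambda(\bm{B})\lambda_{1}(\bm{B}))^{-1/2}\bm{B}$, the last statement gives a positive vector with
\begin{equation}
\lambda_{1}(\bm{B})\bm{u}\leq\bm{B}\otimes\bm{u}\leq\lambda(\bm{B})\bm{u}.
\label{I-K}
\end{equation}

Now let $\bm{A}\in\K^{n\times n}$ have no zero rows. We consider the vectors $\bm{x}\in\K^{n}$ such that both $\bm{x}$ and $\bm{A}\bm{x}$ are regular. The component and composite problems become
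\begin{align}
\text{minimize}\quad&|\bm{A}\bm{x}|^{-}\otimes|\bm{x}|,
\label{P-1}
\\
\text{minimize}\quad&|\bm{x}|^{-}\otimes|\bm{A}\bm{x}|\oplus|\bm{A}\bm{x}|^{-}\otimes|\bm{x}|.
\label{P-2}
\end{align}
By the \emph{value} of a problem we mean its infimum.

Since $|\bm{A}\bm{x}|\leq n|\bm{A}|\otimes|\bm{x}|$, the value of \eqref{P-1} is at least $(n\lambda_{1}(\bm{A}))^{-1}$. The difficulty is to bound the values from above, which requires a vector that limits cancellation in all rows at once. In the next two sections this vector may have zero entries. Regularity is restored in Section~\ref{S-T}.

\section{Component problem over the complex field}
\label{S-C}

\begin{theorem}
\label{T-C}
Every complex square matrix satisfies $\rho_{\CC}(\bm{A})\geq\lambda(\bm{A})$.
\end{theorem}

Equality holds for permutation matrices. To prove the theorem, we follow a cycle one arc at a time and show that a mean-square norm is multiplied by at least the weight of each arc.

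\subsection{Exchange inequality}

In this subsection, $\rho_{\CC}(\bm{A})<1$ and $\bm{A}$ has no zero entries. By Lemma~\ref{L-rho}, the matrix function
\begin{equation*}
\bm{G}=(g_{ij})=\bm{A}(\bm{I}-\bm{Z}\bm{A})^{-1}=(\bm{I}-\bm{A}\bm{Z})^{-1}\bm{A}
\end{equation*}
is holomorphic near the closed unit polydisc. It satisfies
\begin{equation}
g_{ij}-a_{ij}=\sum_{l}a_{il}z_{l}g_{lj}.
\label{E-res}
\end{equation}

Let $\bm{Z}^{0}$ and $\bm{G}^{0}$ be obtained by setting some of the variables to zero. Then
\begin{equation}
\bm{I}-\bm{Z}\bm{A}=(\bm{I}-(\bm{Z}-\bm{Z}^{0})\bm{G}^{0})(\bm{I}-\bm{Z}^{0}\bm{A}).
\label{E-fac}
\end{equation}
If only $z_{l}$ is set to zero, the first factor has determinant $1-z_{l}g_{ll}^{0}$, which cannot vanish for $|z_{l}|\leq1$. Inverting this factor, we obtain
\begin{equation}
|g_{ll}^{0}|<1,
\qquad
g_{ij}=g_{ij}^{0}+\frac{z_{l}g_{il}^{0}g_{lj}^{0}}{1-z_{l}g_{ll}^{0}}.
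\label{E-upd}
\end{equation}

Given an index set $L$, we put $z_{l}=0$ for $l\notin L$, and let the other variables be independent and uniform on the unit circle. We write $\E$ for the expectation, $\E_{l}$ for the average over $z_{l}$ alone, and $\|f\|_{L}=(\E|f|^{2})^{1/2}$.

\begin{lemma}
\label{L-ex}
For every set $L$ and all indices $i,j,k$,
\begin{equation*}
\bigl|\E\bigl[(g_{ij}-a_{ij})|g_{jk}|^{2}\bigr]\bigr|\leq\|g_{ik}\|_{L}\,\|g_{jj}g_{jk}\|_{L}.
\end{equation*}
\end{lemma}
\begin{proof}
Each entry of $\bm{G}$, with any variables set to zero, is a rational function that is non-zero at the origin. It is therefore non-zero almost everywhere on the torus. For $l\in L$, define
\begin{equation*}
\xi_{l}=z_{l}g_{lk},
\qquad
\eta_{l}=z_{l}g_{lj},
\qquad
\varphi_{l}=g_{lk}/g_{lj},
\qquad
\psi_{l}=\overline{\eta_{l}}\,\varphi_{l}.
\end{equation*}
The function $\psi_{l}$ is bounded, since $|\psi_{l}|=|\xi_{l}|$.

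By \eqref{E-upd}, we have $\varphi_{l}=g_{lk}^{0}/g_{lj}^{0}$ and $g_{pk}-\varphi_{l}g_{pj}=g_{pk}^{0}-\varphi_{l}g_{pj}^{0}$ for every $p$. Neither expression depends on $z_{l}$. Suppose that a function $f$ is holomorphic in $z_{l}$ near the closed unit disc and vanishes at $z_{l}=0$. Then $\E_{l}f=0$, and hence
\begin{equation}
\E_{l}\bigl[\overline{f}\,g_{pk}\bigr]=\E_{l}\bigl[\overline{f}\,\varphi_{l}g_{pj}\bigr]
\label{E-ex}
\end{equation}
whenever $g_{lj}^{0}\ne0$.

With $f=\eta_{l}g_{jk}$ and $p=j$, this gives $\E[\overline{\eta_{l}}|g_{jk}|^{2}]=\E[\psi_{l}\overline{g_{jk}}g_{jj}]$. We multiply by $\overline{a_{il}}$, sum over $l$, and use \eqref{E-res} to get
\begin{equation}
\E\bigl[\overline{(g_{ij}-a_{ij})}\,|g_{jk}|^{2}\bigr]=\E\bigl[\Psi\,\overline{g_{jk}}\,g_{jj}\bigr],
\qquad
\Psi=\sum_{l\in L}\overline{a_{il}}\,\psi_{l}.
\label{E-Psi}
\end{equation}

To find the norm of $\Psi$, we prove that
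\begin{equation}
\E\bigl[\psi_{p}\overline{\psi_{l}}\bigr]=\E\bigl[\overline{\xi_{p}}\,\xi_{l}\bigr],
\qquad
p,l\in L.
\label{E-Gram}
\end{equation}
This is clear for $p=l$. Let $p\ne l$, fix all variables except $z_{p}$ and $z_{l}$, and let $\bm{C}=(c_{ij})$ be the value of $\bm{G}$ at $z_{p}=z_{l}=0$. Discarding a null set, we have $c_{pj}c_{lj}\ne0$. By \eqref{E-upd}, the functions $\varphi_{p}$ and $\varphi_{l}$ are quotients of functions holomorphic near the closed disc, with the respective denominators
\begin{equation*}
c_{pj}+\frac{z_{l}c_{pl}c_{lj}}{1-z_{l}c_{ll}},
\qquad
c_{lj}+\frac{z_{p}c_{lp}c_{pj}}{1-z_{p}c_{pp}}.
\end{equation*}

Suppose that both denominators vanish, at some $|z_{l}|\leq1$ and $|z_{p}|\leq1$. Moving the fractions to the right, multiplying the two equations and cancelling $c_{pj}c_{lj}$ gives
\begin{equation*}
(1-z_{l}c_{ll})(1-z_{p}c_{pp})-z_{l}z_{p}c_{lp}c_{pl}=0.
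\end{equation*}
By \eqref{E-fac}, the matrix $\bm{I}-\bm{Z}\bm{A}$ is then singular, contrary to Lemma~\ref{L-rho}. So one denominator has no zero in the closed disc.

Equality \eqref{E-Gram} is preserved by swapping $p$ and $l$ and conjugating. We may thus assume that $\varphi_{p}$ is holomorphic in $z_{l}$ near the closed disc. We apply \eqref{E-ex} twice. The first time, we take its conjugate, with the variable $z_{l}$ and $f=\eta_{l}\varphi_{p}$. The second time, we take the variable $z_{p}$, row $l$ and $f=\xi_{p}$. The result is
\begin{align*}
\E_{p}\E_{l}\bigl[\psi_{p}\overline{\psi_{l}}\bigr]
&=\E_{p}\E_{l}\bigl[\eta_{l}\varphi_{p}\,\overline{z_{p}\varphi_{l}g_{pj}}\bigr]
=\E_{p}\E_{l}\bigl[\eta_{l}\varphi_{p}\,\overline{z_{p}g_{pk}}\bigr]
\\
&=\E_{l}\E_{p}\bigl[\overline{\xi_{p}}\,z_{l}\varphi_{p}g_{lj}\bigr]
=\E_{l}\E_{p}\bigl[\overline{\xi_{p}}\,\xi_{l}\bigr].
\end{align*}
All integrands are bounded, so the order of integration is immaterial. Averaging over the remaining variables proves \eqref{E-Gram}.

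From \eqref{E-Gram} and \eqref{E-res}, we obtain
\begin{equation*}
\|\Psi\|_{L}=\Bigl\|\sum_{l\in L}a_{il}\xi_{l}\Bigr\|_{L}=\|g_{ik}-a_{ik}\|_{L}\leq\|g_{ik}\|_{L},
\end{equation*}
where the last step uses $\E g_{ik}=a_{ik}$. The Cauchy--Schwarz inequality, applied to \eqref{E-Psi}, completes the proof.
\end{proof}

\subsection{Derivation of the bound}

\begin{lemma}
\label{L-gr}
Let $\rho_{\CC}(\bm{A})<1$, and let $\bm{A}$ have no zero entries. For every set $L$, every $j\notin L$, and all $i,k$,
\begin{equation*}
\|g_{ik}\|_{L\cup\{j\}}\geq|a_{ij}|\,\|g_{jk}\|_{L}.
\end{equation*}
\end{lemma}
\begin{proof}
Expand \eqref{E-upd} in powers of $z_{j}$ and apply Parseval's identity. With $\E$ taken for the set $L$, this gives
\begin{equation*}
\|g_{ik}\|_{L\cup\{j\}}^{2}=\|g_{ik}\|_{L}^{2}+\E\frac{|g_{ij}|^{2}|g_{jk}|^{2}}{\theta},
\qquad
\theta=1-|g_{jj}|^{2}>0.
\end{equation*}
Write $a=a_{ij}$. The inequality $|g_{ij}-a\theta|^{2}/\theta\geq0$ is the same as
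\begin{equation*}
|g_{ij}|^{2}/\theta\geq|a|^{2}+|a|^{2}|g_{jj}|^{2}+2\operatorname{Re}\bigl(\overline{a}(g_{ij}-a)\bigr).
\end{equation*}
We substitute it and bound the last term by Lemma~\ref{L-ex}, to find
\begin{equation*}
\|g_{ik}\|_{L\cup\{j\}}^{2}\geq|a|^{2}\|g_{jk}\|_{L}^{2}+\bigl(\|g_{ik}\|_{L}-|a|\,\|g_{jj}g_{jk}\|_{L}\bigr)^{2}.
\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-C}]
By homogeneity, it suffices to show that every cycle has weight less than $1$ when $\rho_{\CC}(\bm{A})<1$. We may assume that $\bm{A}$ has no zero entries and that the cycle is $1,\ldots,m$.

Put $L_{j}=\{j+1,\ldots,m\}$ and $N_{j}=\|g_{j1}\|_{L_{j}}$ for $j=1,\ldots,m$. Since $L_{m}$ is empty, $N_{m}=|a_{m1}|$. Lemma~\ref{L-gr} gives $N_{j-1}\geq|a_{j-1,j}|N_{j}$ for $j=2,\ldots,m$. Since $1\notin L_{1}$, the inequality in \eqref{E-upd} gives $N_{1}<1$. Therefore,
\begin{equation*}
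|a_{12}a_{23}\cdots a_{m1}|\leq N_{1}<1.
\qedhere
\end{equation*}
\end{proof}

\begin{example}
\label{X-1}
Consider the irreducible matrix
\begin{equation*}
\bm{A}=
\left(
\begin{array}{rrr}
1&4&4\\
-2&1&4\\
-2&-2&1
\end{array}
\right).
\end{equation*}
The cycle $1,2,3$ has the largest mean, $\lambda(\bm{A})=32^{1/3}\approx3.175$. The vector $\bm{u}=(2^{2/3},2^{1/3},1)^{T}$ solves the tropical component problem for $|\bm{A}|$. It is a poor choice in \eqref{P-1}, because cancellation reduces the second ratio to about $1.655$.

For $\bm{x}=(1,\mathrm{i},-1)^{T}$, we have $\bm{A}\bm{x}=(-3+4\mathrm{i},-6+\mathrm{i},-3-2\mathrm{i})^{T}$. The ratios are $5$, $\sqrt{37}$ and $\sqrt{13}$, and all exceed $\lambda(\bm{A})$.
\qed
\end{example}

\section{Component problem over the real field}
\label{S-R}

With $p=1/m$, the constant in \eqref{I-main} can be written as $\gamma_{m}=2p^{p}(1-p)^{1-p}$. Hence it increases with $m$, from $\gamma_{2}=1$ to the limit $2$.

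\begin{theorem}
\label{T-R}
Let $\bm{A}$ be a real matrix of order $n\geq2$. Every cycle of length $m\geq2$ has mean at most $\gamma_{m}\rho_{\R}(\bm{A})$, and
\begin{equation*}
\lambda(\bm{A})\leq\gamma_{n}\rho_{\R}(\bm{A}).
\end{equation*}
Equality holds for the matrix with the entries $a_{ij}=1-2/n+\operatorname{sgn}(j-i)$.
\end{theorem}

The new part is the inequality. The extremal matrix is a shift of the skew-symmetric matrix in \cite[Lemma~5.6]{Rump1997}, and in view of the examples in \cite{Rump1998} we claim no priority for it.

\subsection{Construction of a dominating matrix}

The entries of the matrix below are mixed volumes in which one argument is omitted and another is doubled. They are analogues of the weights of near-perfect matchings in \cite{Jerrum2004}, a device also used in counting common bases of matroids.

\begin{lemma}
\label{L-W}
Let $\bm{A}$ be a real matrix of order $n\geq2$ without zero entries, and let $\rho_{\R}(\bm{A})<1$. Then there is a matrix $\bm{W}\geq|\bm{A}|$ with unit diagonal such that, for all $i,j,k$,
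\begin{equation}
\frac{w_{ij}w_{jk}}{w_{ik}}+\frac{w_{ji}w_{ik}}{w_{jk}}\leq2.
\label{I-W}
\end{equation}
\end{lemma}
\begin{proof}
Let $\bm{a}_{j}$ be column $j$ of $\bm{A}$, and let $F_{j}$ be the list of the two vectors $(\bm{e}_{j}\pm\bm{a}_{j})/2$. By Lemma~\ref{L-rho}, every determinant in the following sum is positive. Since the average of a multi-affine polynomial over $\{-1,1\}^{n}$ is its constant term, we have
\begin{equation*}
[F_{1},\ldots,F_{n}]=2^{-n}\sum_{\bm{z}\in\{-1,1\}^{n}}|\det(\bm{I}-\bm{A}\bm{Z})|=1.
\end{equation*}

Define $w_{ij}$ as this bracket with its $i$th argument replaced by $F_{j}$. Then $w_{ii}=1$. The vectors $\bm{e}_{l}$ and $\bm{a}_{l}$ are the sum and the difference of the members of $F_{l}$. By the triangle inequality, replacing $F_{l}$ by either single vector does not increase a bracket. In $w_{ij}$, we put $\bm{a}_{j}$ in position $i$ and $\bm{e}_{l}$ in each position $l\ne i$. This shows that $w_{ij}\geq|a_{ij}|>0$.

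Inequality \eqref{I-W} is trivial for $i=j$. For $i\ne j$, let $H$ be the bracket with the arguments $F_{l}$, $l\ne i,j$, fixed. Then
\begin{gather*}
H(F_{i},F_{j})=1,
\qquad
H(F_{i},F_{i})=w_{ji},
\qquad
H(F_{j},F_{j})=w_{ij},
\\
H(F_{i},F_{k})=w_{jk},
\qquad
H(F_{j},F_{k})=w_{ik}.
\end{gather*}
Lemma~\ref{L-AF} with $F=F_{i}$, $G=F_{j}$ and $R=F_{k}$ gives \eqref{I-W}.
\end{proof}

The lemma also contains the real case of Zhang's bound \cite{Zhang2026}. Indeed, $|\bm{A}|$ is similar to the matrix with the entries $|a_{ij}|w_{j1}/w_{i1}$. The symmetric part of this matrix has entries at most $1$, so its Perron root is at most $n$.

\subsection{Derivation of the bound}

\begin{proof}[Proof of Theorem~\ref{T-R}]
By homogeneity, it suffices to bound the means by $\gamma_{m}$ under the assumptions of Lemma~\ref{L-W}. Cycles of length one then satisfy $|a_{ii}|\leq w_{ii}=1\leq\gamma_{n}$.

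Taking $k=j$ in \eqref{I-W} gives $w_{ij}w_{ji}\leq1$. Put $\delta_{ij}=(1-w_{ij}w_{ji})^{1/2}$. The two terms in \eqref{I-W} have sum at most $2$ and product $1-\delta_{ij}^{2}$. The first term $\tau$ therefore satisfies $\tau(2-\tau)\geq1-\delta_{ij}^{2}$, so that $\tau\leq1+\delta_{ij}$. In other words,
\begin{equation}
w_{ij}w_{jk}\leq(1+\delta_{ij})w_{ik}.
\label{I-short}
\end{equation}

Take a cycle of length $m\geq2$. Among its pairs of distinct indices, choose $p,q$ with the largest $\delta=\delta_{pq}$. These indices divide the cycle into a path from $p$ to $q$ and a path from $q$ to $p$. We remove the $m-2$ interior indices of the paths one by one, using \eqref{I-short}. The weight of the cycle is thus at most
\begin{equation*}
(1+\delta)^{m-2}w_{pq}w_{qp}=(1+\delta)^{m-1}(1-\delta)\leq\frac{2^{m}(m-1)^{m-1}}{m^{m}}=\gamma_{m}^{m},
\end{equation*}
where the maximum over $\delta\in[0,1]$ is attained at $\delta=1-2/m$.

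To verify equality, let $a_{ij}=\delta+\operatorname{sgn}(j-i)$ with $\delta=1-2/n$. The cycle $1,\ldots,n$ has weight $\gamma_{n}^{n}$, so it is enough to prove $\rho_{\R}(\bm{A})\leq1$. For a real vector $\bm{x}$, put
\begin{equation*}
f_{i}=(1+\delta)\sum_{j>i}x_{j}-(1-\delta)\sum_{j\leq i}x_{j},
\qquad
i=0,\ldots,n.
\end{equation*}
Then $f_{i-1}-f_{i}=2x_{i}$ and $f_{i-1}+f_{i}=2(\bm{A}\bm{x})_{i}$, whence $f_{i-1}f_{i}=(\bm{A}\bm{x})_{i}^{2}-x_{i}^{2}$.

Suppose that $|\bm{A}\bm{x}|\geq t|\bm{x}|$ with $t>1$. For each $i$, either $f_{i-1}=f_{i}$ or $f_{i-1}f_{i}>0$. So the $f_{i}$ are all positive, all negative or all zero. Since $f_{0}f_{n}\leq0$, they are all zero, and $\bm{x}=\bm{0}$.
\end{proof}

\begin{example}
The matrix in Example~\ref{X-1} is three times the extremal matrix of order $3$, so $\rho_{\R}(\bm{A})=3$. The vector $\bm{x}=(1,1,-2)^{T}$ gives $\bm{A}\bm{x}=(-3,-9,-6)^{T}$ and solves \eqref{P-1} over $\R$. The value $1/3$ exceeds the tropical value $32^{-1/3}$ by exactly the factor $\gamma_{3}=(32/27)^{1/3}$.
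\qed
\end{example}

\subsection{Two consequences}

From now on, $n\geq2$, and we write $\gamma=1$ if $\K=\CC$ and $\gamma=\gamma_{n}$ if $\K=\R$. The first consequence extends both theorems to block matrices.

\begin{corollary}
Let $X_{1},\ldots,X_{n}$ be non-zero finite-dimensional normed spaces over $\K$, and let $A_{ij}\colon X_{j}\to X_{i}$ be linear maps. Let $\lambda$ be the tropical spectral radius of the matrix $(\|A_{ij}\|)$. Then there are $x_{j}\in X_{j}$, not all zero, such that $\|\sum_{j}A_{ij}x_{j}\|\geq\gamma^{-1}\lambda\|x_{i}\|$ for all $i$.
\end{corollary}
\begin{proof}
Take a cycle of mean $\lambda$. Each index is the tail of at most one of its arcs, and the head of at most one. We can thus choose unit vectors $v_{j}\in X_{j}$ and unit functionals $\ell_{i}$ on $X_{i}$ with $\ell_{i}(A_{ij}v_{j})=\|A_{ij}\|$ on all these arcs. Apply Theorem~\ref{T-C} or~\ref{T-R} to the matrix $(\ell_{i}(A_{ij}v_{j}))$ to obtain a vector $\bm{y}$, and put $x_{j}=y_{j}v_{j}$.
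\end{proof}

The second concerns probability. A real matrix $\bm{K}=(k_{ij})$, not necessarily symmetric, is a \emph{determinantal kernel} if there is a random set of indices that contains each set $J$ with probability $\det\bm{K}[J]$.

\begin{corollary}
In a determinantal kernel, every cycle of length $m\geq2$ has weight at most $(m-1)^{m-1}/m^{m}$. This value is attained for each $m$.
\end{corollary}
\begin{proof}
By \cite[Theorem~2.1]{Poinas2024}, $\bm{K}$ is a determinantal kernel if and only if $\det(\bm{P}(\bm{I}-\bm{K})+(\bm{I}-\bm{P})\bm{K})>0$ for all diagonal $\bm{P}$ with diagonal entries in $(0,1)$. The matrix in this determinant is $(\bm{I}-\bm{Z}\bm{A})/2$, where $\bm{Z}=\bm{I}-2\bm{P}$ and $\bm{A}=\bm{I}-2\bm{K}$. By Lemma~\ref{L-rho}, the condition means that $\rho_{\R}(\bm{A})\leq1$. Both assertions now follow from Theorem~\ref{T-R}.
\end{proof}

\section{Problem with composite objective function}
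\label{S-T}

We now show that the row ratios of any positive vector, optimal or not, can be carried over to the field with bounds on both sides. Put $\kappa=1+\sqrt{2}$, so that $\kappa^{2}=2\kappa+1=3+2\sqrt{2}$.

\begin{theorem}
\label{T-T}
Let $\bm{A}\in\K^{n\times n}$, where $n\geq2$, have at least one and at most $q$ non-zero entries in each row. Let $0<\alpha<1/\gamma$ and $\beta>\sqrt{q}$. If $\K=\R$, assume also that $\beta/\alpha>\kappa^{2}$. Then, for every positive vector $\bm{u}$, there is a regular $\bm{x}\in\K^{n}$ such that
\begin{equation*}
\alpha\frac{(|\bm{A}|\otimes\bm{u})_{i}}{u_{i}}<\frac{|(\bm{A}\bm{x})_{i}|}{|x_{i}|}<\beta\frac{(|\bm{A}|\otimes\bm{u})_{i}}{u_{i}},
\qquad
i=1,\ldots,n.
\end{equation*}
\end{theorem}

One can always take $q=n$. The additional assumption in the real case then holds automatically for $n\geq15$, because $\sqrt{15}\,\gamma_{15}>6>\kappa^{2}$.

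\subsection{Dominant monomials}

Over $\CC$, the next lemma is a standard fact about amoebas (compare \cite{Forsberg2000}). Over $\R$, the set $\Omega$ below has $2^{m}$ components, and a different argument is needed.

\begin{lemma}
\label{L-dom}
Let $f=\sum_{J}c_{J}\prod_{j\in J}z_{j}$ be a multi-affine polynomial over $\K$ with no zeros in $\Omega=\{\bm{z}\in\K^{m}:a<|z_{j}|<b\ \text{for all}\ j\}$, where $0<a<b$. If $\K=\R$, assume that $b/a>\kappa^{2}$. Then there is a set $J$ with the following properties:
\begin{enumerate}
\item $|c_{J}|t^{|J|}\geq|c_{I}|t^{|I|}$ for all sets $I$ and all $t\in(a,b)$.
\item If $J$ is empty, then $f$ has no zero in $\K^{m}$ with all $|z_{j}|<b$.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $\K=\CC$. Denote by $M_{t}(f)$ the geometric mean of $|f|$ over the torus $|z_{j}|=t$, and write $f=f_{0}+z_{m}f_{1}$. By Jensen's formula, $M_{t}(f)$ is the geometric mean of $\max(|f_{0}|,t|f_{1}|)$. By induction, $M_{t}(f)\geq|c_{I}|t^{|I|}$ for all $I$.

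It thus suffices to find a set $J$ with the second property and with $M_{t}(f)=|c_{J}|t^{|J|}$ on $(a,b)$. We use induction on $m$, the case $m=0$ being trivial. We have $|f_{0}|\ne|z_{m}f_{1}|$ on $\Omega$, since otherwise a rotation of $z_{m}$ would produce a zero. As $\Omega$ is connected, one of the two terms is larger throughout. This term has no zeros in $\Omega$ and determines $M_{t}(f)$. We take the set $J$ obtained for $f_{0}$, or the set obtained for $f_{1}$ with $m$ added, accordingly.

If $J$ is empty, then $f_{0}$ was chosen, and it has no zero with all $|z_{j}|<b$. The inequality $t|f_{1}/f_{0}|<1$ extends from the torus of radius $t$ to the polydisc by the maximum principle. This gives the second property.

Now let $\K=\R$. For $\bm{s}\in\{-1,1\}^{m}$, let $\sigma(\bm{s})$ be the sign of $f$ on the component of $\Omega$ with signs $\bm{s}$. Every multi-affine polynomial $g(x,y)$ satisfies
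\begin{equation*}
\kappa^{2}g(\kappa^{-1},\kappa^{-1})=g(-\kappa,-\kappa)+\kappa g(\kappa,-\kappa^{-1})+\kappa g(-\kappa^{-1},\kappa),
\end{equation*}
as one checks on $1,x,y,xy$. Fix all but two variables of $f$, and measure these two in units of $\sqrt{ab}$. Since $b/a>\kappa^{2}$, the four points lie in $\Omega$, one in each quadrant. The identity and its reflections show that if three of the four signs agree, then so does the fourth.

Hence the product of the values of $\sigma$ on each two-dimensional face of the cube is $1$. It follows that, for each $j$, reversing $s_{j}$ either always or never changes $\sigma$. Therefore $\sigma(\bm{s})=\pm\prod_{j\in J}s_{j}$ for some $J$, and
\begin{equation*}
|c_{I}|t^{|I|}=2^{-m}\Bigl|\sum_{\bm{s}}f(t\bm{s})\prod_{j\in I}s_{j}\Bigr|\leq2^{-m}\sum_{\bm{s}}|f(t\bm{s})|=|c_{J}|t^{|J|}.
\end{equation*}
If $J$ is empty, then $f$ has the same sign at all vertices of $[-t,t]^{m}$. Being multi-affine, it has this sign on the whole cube.
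\end{proof}

\subsection{Construction of regular vectors}

Let $\Delta$ be a non-empty open subset of $\K$. We call a vector $\bm{y}$ \emph{feasible} for a matrix $\bm{B}$ if $\bm{B}\bm{y}=\bm{D}\bm{y}$ for a diagonal matrix $\bm{D}$ with diagonal entries in $\Delta$.

\begin{lemma}
\label{L-reg}
If every final block of $\bm{B}$ has a non-zero feasible vector, then $\bm{B}$ has a regular feasible vector.
\end{lemma}
\begin{proof}
For each index set $L$, fix a diagonal matrix $\bm{D}_{L}$ with diagonal entries in $\Delta$ such that $\bm{R}_{L}=(\bm{D}_{L}-\bm{B}[L])^{-1}$ exists. This is possible because $\Delta$ is infinite.

Let $J$ be the union of the final components, and $L$ its complement. Combine the given vectors into $\bm{y}_{J}$, and put $\bm{y}_{L}=\bm{R}_{L}\bm{B}[L,J]\bm{y}_{J}$. This is a feasible vector whose support meets every final component.

Among all such vectors, take $\bm{y}$ with maximal support. We now denote this support by $J$, and suppose that its complement $L$ is not empty. From every index there is a path to $J$, so $\bm{B}[L,J]\bm{e}_{j}\ne\bm{0}$ for some $j\in J$. Feasibility implies that $\bm{B}[L,J]\bm{y}_{J}=\bm{0}$. For $\varepsilon>0$, define
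\begin{equation*}
\bm{y}'_{J}=\bm{y}_{J}+\varepsilon\bm{e}_{j},
\qquad
\bm{y}'_{L}=\varepsilon\bm{R}_{L}\bm{B}[L,J]\bm{e}_{j}\ne\bm{0}.
\end{equation*}
Then $(\bm{B}\bm{y}')_{L}=\bm{D}_{L}\bm{y}'_{L}$. For small $\varepsilon$ and all $i\in J$, we still have $y'_{i}\ne0$ and $(\bm{B}\bm{y}')_{i}/y'_{i}\in\Delta$. Thus $\bm{y}'$ is feasible and has larger support, which is a contradiction.
\end{proof}

\subsection{Derivation of the two-sided bound}

\begin{proof}[Proof of Theorem~\ref{T-T}]
Define $\bm{B}$ by $b_{ij}=a_{ij}u_{j}/(|\bm{A}|\otimes\bm{u})_{i}$, and put $\Delta=\{d\in\K:\alpha<|d|<\beta\}$. If $\bm{y}$ is regular and feasible for $\bm{B}$, then $x_{j}=u_{j}y_{j}$ is the required vector. By Lemma~\ref{L-reg}, we only need a non-zero feasible vector for each final block $\bm{C}$ of $\bm{B}$.

In every row of $\bm{C}$, the largest modulus is $1$. Following such entries, we find a cycle of weight $1$. Hence $\rho_{\K}(\bm{C})\geq1/\gamma$. This is obvious for a block of order one, and follows from Theorems~\ref{T-C} and~\ref{T-R} otherwise.

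Suppose that $\bm{C}$ has no non-zero feasible vector. Then $f=\det(\bm{I}-\bm{Z}\bm{C})$ satisfies the assumptions of Lemma~\ref{L-dom} with $a=1/\beta$ and $b=1/\alpha$. Its coefficients satisfy $c_{\emptyset}=1$ and, by Hadamard's inequality, $|c_{J}|=|\det\bm{C}[J]|\leq q^{|J|/2}$.

Choose $t$ with $1/\beta<t<q^{-1/2}$. Then $t\in(a,b)$, and $|c_{J}|t^{|J|}<1$ for all non-empty $J$. The set provided by the lemma is therefore empty. By its second property and Lemma~\ref{L-rho}, we obtain $\rho_{\K}(\bm{C})\leq\alpha<1/\gamma$, which is a contradiction.
\end{proof}

We can now give the counterpart of Theorem~\ref{T-K} over the two fields.

\begin{corollary}
\label{C-val}
Let $\bm{A}\in\K^{n\times n}$, where $n\geq2$, have no zero rows. Put $\omega=\sqrt{n}$ if $\K=\CC$ or $n\geq15$, and $\omega=\max(\sqrt{n},\kappa^{2}/\gamma_{n})$ otherwise. Then the values of problems \eqref{P-1} and \eqref{P-2} are at most, respectively,
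\begin{equation*}
\gamma\lambda_{1}(\bm{A})^{-1},
\qquad
\omega\lambda(\bm{A})\oplus\gamma\lambda_{1}(\bm{A})^{-1}.
\end{equation*}
The coefficient $\gamma$ is best possible in both bounds. The coefficient $\omega$ is best possible over $\CC$, and also over $\R$ if $n\geq15$ and a Hadamard matrix of order $n$ exists.
\end{corollary}
\begin{proof}
Take $\bm{u}$ that satisfies \eqref{I-K} for $\bm{B}=|\bm{A}|$. For any $\alpha<1/\gamma$ and $\beta>\omega$, Theorem~\ref{T-T} gives a regular vector with all ratios between $\alpha\lambda_{1}(\bm{A})$ and $\beta\lambda(\bm{A})$. Both bounds follow in the limit.

The identity matrix over $\CC$, and the extremal matrix of Theorem~\ref{T-R} over $\R$, satisfy $\rho_{\K}=\lambda_{1}/\gamma$. For these matrices, the value of \eqref{P-1} is $\gamma\lambda_{1}^{-1}$. Their small multiples show that $\gamma$ cannot be reduced in the second bound either.

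A Fourier or Hadamard matrix has $\lambda=1$ and multiplies every Euclidean norm by $\sqrt{n}$. So every regular vector has a ratio of at least $\sqrt{n}$. Large multiples of these matrices prove the assertion about $\omega$.
\end{proof}

\begin{example}
Let all entries of the $2\times2$ matrix $\bm{A}$ and of the vector $\bm{u}$ be $1$, and take $\alpha=0.9$ and $\beta=1.5$. The complex vector $(1,\mathrm{i})^{T}$ has both ratios equal to $\sqrt{2}$, as Theorem~\ref{T-T} allows.

For a real vector, the signed ratios $d_{i}=(x_{1}+x_{2})/x_{i}$ satisfy $1/d_{1}+1/d_{2}=1$. If $\alpha<|d_{i}|<\beta$, the modulus of this sum is either greater than $4/3$ or less than $4/9$. The additional assumption in the real case therefore cannot be dropped.
\qed
\end{example}

\section{Conclusions}
\label{S-F}

The tropical solution of the component problem remains a guarantee in the presence of cancellation. The guarantee holds without loss over the complex field, and with the exact loss $\gamma_{n}<2$ over the real field. It can be combined with an upper bound on the ratios, which settles the worst case of the composite problem over $\CC$, and over $\R$ for Hadamard orders $n\geq15$.

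Three questions are left open. Our proofs give no efficient way to compute the vector $\bm{x}$, and it would be useful to have a polynomial-time construction. They control the ratios but not the distance between $|\bm{x}|$ and $\bm{u}$, which matters for problems with constraints. Finally, one may ask whether Theorem~\ref{T-C} has a Euclidean strengthening: does $\rho_{\CC}(\bm{A})\geq1$ hold whenever every row of $\bm{A}$ has Euclidean norm at least $1$?

\end{document}
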